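\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Minimum Fisher information under entropy and convex constraints, and uniqueness for the logarithmic Schr\"odinger equation on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of the classical Fisher information when the entropy and the means of convex observables are bounded from above. This problem is not convex. Its Euler--Lagrange equation is the focusing logarithmic Schr\"odinger equation. We show that, in every dimension, on every convex domain with Dirichlet condition and for every convex confining potential, this equation has exactly one positive solution of finite energy. The solution is strongly log-concave and nondegenerate. No symmetry, smoothness or smallness is assumed. It saturates an inequality that has those of Stam and Cram\'er--Rao as limiting cases. We then turn to bounded convex domains. We show that the minimal Fisher information is a log-convex function of strictly feasible constraint values, so that the Legendre structure holds in both directions. Matrix and higher order moment bounds are covered. We also obtain a Brunn--Minkowski inequality, and the uniqueness of the minimizer of $I\,N^{\theta}$ for $0<\theta<1$, where $I$ is the Fisher information and $N$ the entropy power.
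\end{abstract}

\noindent\textit{Keywords:} Fisher information, Stam inequality, Legendre structure, logarithmic Schr\"odinger equation, convex domains.

\section{Introduction and preliminary definitions}

Gaussian densities minimize the Fisher information at fixed entropy, and also at fixed variance. Bercher \cite{Ber} studies both principles for the $(\beta,q)$-Fisher information $\phi_{\beta,q}$ and builds on them a thermodynamic formalism, following \cite{FPPS}. He points out two limitations. Matrix and higher order constraints are not accounted for. Moreover, the Legendre transform can be inverted only if the minimal information is convex in the constraints.

We address both points for the classical information, $\beta=2$ and $q=1$, with the entropy and the moments constrained simultaneously. An upper bound on the entropy destroys the convexity of the problem. The main issue is then the uniqueness of positive solutions of a superlinear elliptic equation.

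\subsection*{Information measures in a convex trap}

\begin{defn}
A \emph{convex trap} is a pair $(\Omega,W)$, where $\Omega\subseteq\R^n$, $n\ge1$, is nonempty, open and convex, and $W:\Omega\to\R$ is convex with $W(x)\ge a|x|-b$ for some $a>0$ and $b\in\R$. The last condition is automatic if $\Omega$ is bounded. We put
\[
\D=\Big\{u\in H^1_0(\Omega):\int|W|u^2<\infty\Big\},\qquad
\PP=\Big\{f=u^2:\ u\in\D,\ u\ge0,\ \int u^2=1\Big\}.
\]
Functions of $\D$ are extended by zero to $\R^n$.
\end{defn}

The Fisher information, entropy and entropy power of $f=u^2\in\PP$ are
\[
I[f]=4\int|\nabla u|^2,\qquad H[f]=-\int f\log f,\qquad N[f]=e^{2H[f]/n}.
\]
For $c>0$, the Lagrangian of our problem is
\[
\J[f]=I[f]+2cH[f]+\int Wf .
\]
The terms $I$ and $H$ are respectively convex and concave in $f$.

We write $\jx=1+|x|$ and use two standard facts. First, a set bounded in $H^1(\R^n)$ and in $L^2(\jx\dd x)$ is relatively compact in $L^r$ for all $r$ close to $2$. Since $|t^2\log t|\le C(t^{2-\varepsilon}+t^{2+\varepsilon})$, the entropy is finite and $L^2$-continuous on such a set. By Stam's inequality $I\,N\ge2\pi en$ \cite{Stam}, the sublevel sets of $\J$ are of this kind, so $\J$ attains its minimum on $\PP$. Second, every $\varphi\in H^1_0(\Omega)$ is a limit, in $H^1$ and almost everywhere, of functions $\varphi_j$ compactly supported in $\Omega$ with $|\varphi_j|\le|\varphi|$.

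\subsection*{The logarithmic Schr\"odinger equation}

After multiplication by a constant, the square root of a minimizer of $\J$ satisfies
\begin{equation}\label{eq:nls}
-4\Delta u+Wu=2c\,u\log u^2\quad\text{in }\Omega .
\end{equation}
For $c=2$ and $W=0$ this is the equation $-\Delta u=u\log u^2$ of nonlinear wave mechanics \cite{BM}.

\begin{defn}
A \emph{solution} is a nonnegative, nonzero $u\in\D$ satisfying \eqref{eq:nls} in the sense of distributions.
\end{defn}

A solution is positive in $\Omega$ by the strong maximum principle of V\'azquez \cite{Vaz}. It is locally $C^{2,\alpha}$, since $W$ is locally Lipschitz. If we write $f=u^2/\|u\|_2^2=e^{-V}$, then \eqref{eq:nls} becomes
\begin{equation}\label{eq:V}
2\Delta V-|\nabla V|^2+2cV+W=E,\qquad E=2c\log\|u\|_2^2=\J[f].
\end{equation}

On $\R^n$ with $W=0$, the minimizers are Gaussian \cite{Car}, and so are the positive solutions of finite energy \cite{DMS,Troy}. The closest work on convex domains is that of Gallo, Mosconi and Squassina \cite{GMS}. For $W=0$ and bounded $\Omega$, they construct one log-concave solution as a limit of solutions with power nonlinearities. To our knowledge, it was not known on a general convex domain in arbitrary dimension whether the solution is unique, or whether minimizers are log-concave.

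Equation \eqref{eq:nls} is the logarithmic counterpart of the Lane--Emden equation $-\Delta u=u^p$ with $p>1$, whose least energy solutions minimize $\phi_{2,q}$ for some $q<1$. Uniqueness for that equation on convex domains is an old question \cite{Kaw}. A power-concave solution exists for subcritical $p$ \cite{LV}. In the plane, uniqueness was proved by Lin \cite{Lin} for least energy solutions, and very recently for all positive solutions \cite{BCDT,CLPZZ}. As far as we know, the question is open for $n\ge3$.

\subsection*{Structure and contributions of the paper}

Section \ref{sec:var} contains the two main results. Proposition \ref{prop:main} proves uniqueness for \eqref{eq:nls} in every convex trap, and Proposition \ref{prop:ineq} gives the inequality saturated by the solution. Section \ref{sec:thermo} draws the thermodynamic and geometric consequences. Two known lemmas are proved in the Appendix in the form we need.

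The tools are classical: a theorem of Brascamp and Lieb on ground states \cite{BL}, the $\Gamma_2$ method of Bakry and \'Emery \cite{BE}, used for rigidity as by Rothaus \cite{Rot}, and a transport estimate of Kolesnikov \cite{Kol}. The new point is an exact match of constants. The Brascamp--Lieb theorem reproduces the bound $\nabla^2V\ge c$ with no loss, and this is precisely the curvature that the $\Gamma_2$ argument requires.

\section{Variational characterization of the minimizers}\label{sec:var}

\subsection{Every convex trap carries exactly one solution}

\begin{prop}\label{prop:main}
{[}Uniqueness{]} Let $(\Omega,W)$ be a convex trap and $c>0$. Then \eqref{eq:nls} has exactly one solution $u_*$. With $f_0=u_*^2/\|u_*\|_2^2=e^{-V}$, we have:
\begin{itemize}
\item[(a)] $\nabla^2V\ge c\,\mathrm{Id}$ in $\Omega$;
\item[(b)] $f_0$ is the unique minimizer of $\J$ on $\PP$;
\item[(c)] the linearized Dirichlet operator $-4\Delta+W-2c\log u_*^2-4c$ has trivial kernel and exactly one negative eigenvalue, which is simple.
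\end{itemize}
\end{prop}

The case $\Omega=\R^n$, $W=\eta|x|^2$ shows that there is no room to spare. A Gaussian with $\nabla^2V=\kappa\,\mathrm{Id}$ solves \eqref{eq:V} when $\kappa^2-c\kappa=\eta$. As $\eta\downarrow0$ we get $\kappa\to c$, so the constant in (a) is optimal. For $-c^2/4<\eta<0$ there are two positive roots, and uniqueness fails \cite{CS}.

We first construct a solution satisfying (a). We then compare any other solution with it.

\begin{proof}
\emph{Step 1: a strongly log-concave solution.} Let $f_1=e^{-V_1}$ be the square of the normalized Dirichlet ground state of $-4\Delta+W+c^2|x|^2$. Given $f_j=e^{-V_j}$, let $f_{j+1}$ be the square of the normalized ground state of
\[
-4\Delta+W+2cV_j,
\]
and let $\lambda_j$ be the eigenvalue. If $V_j-c|x|^2/2$ is convex, then so is $W+2cV_j-c^2|x|^2$. By Lemma \ref{lem:BL} and induction, $V_j-c|x|^2/2$ is finite and convex on $\Omega$ for every $j$. Taking $\sqrt{f_j}$ as a trial function gives
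\[
\J[f_{j+1}]+2c\int f_{j+1}\log\frac{f_{j+1}}{f_j}=\lambda_j\le\J[f_j].
\]
Hence $\J[f_j]$ and $\lambda_j$ converge to a common limit $E$. By Pinsker's inequality, $\|f_{j+1}-f_j\|_1\to0$.

We must prevent the limit from vanishing on part of $\Omega$. The first moments of the $f_j$ are bounded, so there are points $x_j\in\Omega$ with $|x_j|\le C$ and $V_j(x_j)\le C$. By convexity,
\begin{equation}\label{eq:conv}
V_j(x)\le C+C\jx\,|\nabla V_j(x)|.
\end{equation}
The eigenvalue equation reads $|\nabla V_{j+1}|^2=2\Delta V_{j+1}+W+2cV_j-\lambda_j$. Multiply it by $\varphi^2$, where $\varphi\in H^1$ is compactly supported in $\Omega$, and integrate by parts. Young's inequality and \eqref{eq:conv} give
\begin{align}
\int\varphi^2|\nabla V_{j+1}|^2
&\le16\int|\nabla\varphi|^2+2\int\varphi^2(W+2cV_j-\lambda_j)\notag\\
&\le\frac12\int\varphi^2|\nabla V_j|^2+C\int\Big(|\nabla\varphi|^2+(|W|+\jx^2)\varphi^2\Big).\label{eq:rec}
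\end{align}
So $\nabla V_j$ is bounded in $L^2_{\rm loc}(\Omega)$, and by \eqref{eq:conv} so is $(V_j)_+$.

Along a subsequence, $\sqrt{f_j}$ and $\sqrt{f_{j+1}}$ converge in $L^2$ and almost everywhere to the same function $\sqrt{f_0}$, with $f_0\in\PP$. By Fatou's lemma, $V=-\log f_0$ is finite almost everywhere in $\Omega$. The convex functions $V_j$ therefore converge to $V$ locally uniformly, and we may pass to the limit in the eigenvalue equation. Thus $u_*=e^{E/4c}\sqrt{f_0}$ is a solution satisfying (a).

The computation \eqref{eq:rec}, applied to \eqref{eq:V} and followed by Fatou's lemma, also yields
\begin{equation}\label{eq:hardy}
\int\varphi^2|\nabla V|^2\le C\int\Big(|\nabla\varphi|^2+(|W|+\jx^2)\varphi^2\Big),\qquad\varphi\in H^1_0(\Omega).
\end{equation}

\emph{Step 2: the weighted space.} Put $\dd\mu=f_0\dd x$, $L=\Delta-\nabla V\cdot\nabla$, and
\[
H^1(\mu)=\Big\{g\in H^1_{\rm loc}(\Omega):\int(g^2+|\nabla g|^2)\dd\mu<\infty\Big\}.
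\]
We claim that compactly supported functions are dense in $H^1(\mu)$. Let $\varphi_j\in C_c^\infty(\Omega)$ tend to $u_*$ in $H^1$ and almost everywhere, and set $\chi_j=\min((\varphi_j)_+/u_*,1)$. Then $\chi_j\to1$ almost everywhere, and
\[
u_*|\nabla\chi_j|\le|\nabla(\varphi_j-u_*)|+(1-\chi_j)|\nabla u_*|\longrightarrow0\quad\text{in }L^2 .
\]
So $\chi_jg\to g$ in $H^1(\mu)$ when $g$ is bounded, and the general case follows by truncation. The approximations can be taken smaller than $|g|$ in absolute value.

We also claim that
\begin{equation}\label{eq:nosplit}
v\cdot\nabla V-c\,v\cdot x\ \text{ is not constant in $\Omega$, for any vector }v\ne0 .
\end{equation}
Suppose it were constant. Then $V$ is a quadratic polynomial on each chord of $\Omega$ parallel to $v$, so $u_*$ has a positive limit at any finite endpoint of such a chord. But $u_*\in H^1(\R^n)$ is continuous on almost every line parallel to $v$. Hence $\Omega$ contains such a line. Differentiating \eqref{eq:V} in the direction $v$ gives $v\cdot\nabla W=0$, which contradicts $W\ge a|x|-b$.

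\emph{Step 3: integrability of another solution.} Let $u$ be any solution, and let $\eta=\exp(\min(|x|,R))$. Testing \eqref{eq:nls} with $\eta^2u$ gives, for $\varphi=\eta u$,
\[
4\int|\nabla\varphi|^2+\int W\varphi^2\le\int\big(2c(\log u^2)_++4\big)\varphi^2 .
\]
Since $(\log u^2)_+$ lies in every $L^r$ with $1\le r<\infty$, Sobolev's inequality bounds the right side by $2\int|\nabla\varphi|^2+C\int\varphi^2$. Outside a fixed ball the last term is absorbed by $W$. Letting $R\to\infty$, we obtain
\[
\int e^{2|x|}\big(|\nabla u|^2+(1+|W|)u^2\big)<\infty .
\]
Now \eqref{eq:hardy} with $\varphi=\jx u$ shows that $\jx u|\nabla V|\in L^2$. The function $V$ is bounded below and satisfies \eqref{eq:conv}, so $uV\in L^2$. Also $u\log u\in L^2$. Therefore the ratio $w=u/u_*$ satisfies
\[
w\in H^1(\mu),\qquad w\log w\in L^2(\mu).
\]

\emph{Step 4: uniqueness.} The equations for $u$ and $u_*$ give $-Lw=c\,w\log w$. By Step 2,
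\begin{equation}\label{eq:w}
\int\nabla w\cdot\nabla g\dd\mu=c\int g\,w\log w\dd\mu\qquad\text{for all }g\in H^1(\mu).
\end{equation}
Take $g=\int_1^w\min((\log s)_\pm,k)\dd s$. These functions are dominated by $|w\log w|+w+1\in L^2(\mu)$. Letting $k\to\infty$ shows that $\int|\log w|\,|\nabla w|^2\dd\mu<\infty$. Combining the two signs with the choice $g=w-1$, we get
\[
\int(1+\log w)|\nabla w|^2\dd\mu=c\int w^2\log^2w\dd\mu .
\]
By Lemma \ref{lem:Boch}, each $\partial_iw$ belongs to $H^1(\mu)$, and
\[
\int\big(|\nabla^2w|^2+c|\nabla w|^2\big)\dd\mu\le c^2\int w^2\log^2w\dd\mu=c\int(1+\log w)|\nabla w|^2\dd\mu .
\]
The terms $c|\nabla w|^2$ cancel exactly, which leaves
\begin{equation}\label{eq:key}
\sum_{i=1}^n\int\big(|\nabla\partial_iw|^2-c\,(\partial_iw)^2\log w\big)\dd\mu\le0 .
\end{equation}

On the other hand, $w$ is a positive solution of the linear equation $(-L-c\log w)g=0$. Testing \eqref{eq:w} with $g^2/w$ gives
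\[
\int\big(|\nabla g|^2-c\,g^2\log w\big)\dd\mu=\int w^2\,|\nabla(g/w)|^2\dd\mu
\]
for bounded, compactly supported $g\in H^1(\mu)$. By Step 2 and Fatou's lemma, the inequality $\ge$ persists for every $g\in H^1(\mu)$ with $\int g^2|\log w|\dd\mu<\infty$. Apply it to $g=\partial_iw$. In view of \eqref{eq:key}, $\nabla\log w$ is a constant vector $v$.

The equation for $w$ now reads $v\cdot\nabla V-|v|^2=c\log w$. By \eqref{eq:nosplit}, $v=0$, and then $\log w=0$. Thus $u=u_*$. Since every minimizer of $\J$ gives a solution, (b) follows as well.

\emph{Step 5: the linearized operator.} The potential $W+2cV$ is confining, so the operator in (c) has discrete spectrum. The substitution $\varphi=\sqrt{f_0}\,g$ turns its quadratic form into $4\int(|\nabla g|^2-cg^2)\dd\mu$, whose domain is $H^1(\mu)$ by Step 2. Constants give the simple eigenvalue $-4c$. If $-Lg=\kappa g$ with $\kappa>0$ and $g\ne0$, Lemma \ref{lem:Boch} gives
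\[
\int|\nabla^2g|^2\dd\mu\le\kappa(\kappa-c)\int g^2\dd\mu .
\]
So $\kappa\ge c$. If $\kappa=c$, then $g$ is affine and nonconstant, which contradicts \eqref{eq:nosplit}. This proves (c).
\end{proof}

\subsection{The solution saturates an inequality of Stam and Cram\'er--Rao type}

By Step 5, the spectral gap of $-L$ is larger than $c$. Hence the total variance of $f_0$ is smaller than $n/c$, and the Cram\'er--Rao inequality gives
\[
B:=I[f_0]-nc>0 .
\]

\begin{prop}\label{prop:ineq}
{[}Stam inequality in a convex trap{]} Let $(\Omega,W)$, $c$ and $f_0$ be as in Proposition \ref{prop:main}. For $f\in\PP$, put $\delta=\int W(f-f_0)$. Then $B+\delta/2>0$ and
\begin{equation}\label{eq:ineq}
I[f]\ \ge\ nc\,\frac{N[f_0]}{N[f]}+\frac{B^3}{(B+\delta/2)^2},
\end{equation}
with equality for $f=f_0$. In particular,
\begin{equation}\label{eq:log}
\log I[f]\ \ge\ \log I[f_0]-\frac{2c\,(H[f]-H[f_0])+\delta}{I[f_0]} .
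\end{equation}
\end{prop}

For $\Omega=\R^n$ and $W=\eta|x|^2$, the limit $\eta\to0$ of \eqref{eq:ineq} is Stam's inequality. The limit $c\to0$, optimized over $\eta$, is the Cram\'er--Rao inequality. In a general trap, $f_0$ takes the place of the Gaussian. The proof rests on the fact that $f_0(\nabla^2V-c\,\mathrm{Id})$ is a \emph{nonnegative} stress tensor in equilibrium with the force $-\nabla W/2$.

\begin{proof}
We shall prove that, for every $t>0$,
\begin{equation}\label{eq:t}
I[f]\ge nc\,\frac{N[f_0]}{N[f]}+3t^2B-2t^3(B+\delta/2).
\end{equation}
Letting $t\to\infty$ shows that $B+\delta/2>0$, and the choice $t=B/(B+\delta/2)$ gives \eqref{eq:ineq}. Inequality \eqref{eq:log} follows from the concavity of the logarithm, with weights $nc/I[f_0]$ and $B/I[f_0]$, and from $\log(1+s)\le s$.

\emph{Step 1: regular data.} Assume that $\Omega=\R^n$ and that $\nabla W$ is Lipschitz. Then $V$ is locally $C^{3,\alpha}$. By \eqref{eq:hardy}, the integral of $|\nabla V|^2$ over the unit ball centered at $x$ is at most $C\jx^2$. Monotonicity of $\nabla V$ gives $|\nabla V(y)|\ge|\nabla V(x)|/2$ on a fixed fraction of that ball. Hence $|\nabla V|\le C\jx$. By \eqref{eq:V} and (a), the matrix
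\[
K=\nabla^2V-c\,\mathrm{Id}
\]
satisfies $0\le K\le C\jx^2\,\mathrm{Id}$. Also, $f_0$ has Gaussian tails.

Assume further that $f=e^{-U}$ is the convolution of a compactly supported density with a Gaussian. Then $U$ is smooth with bounded Hessian. Let $T=\nabla\Phi$ be the Brenier map from $f$ to $f_0$. We use two known results.
\begin{itemize}
\item Between positive, locally $C^{3,\alpha}$ densities on $\R^n$, the map $T$ is a $C^4$ diffeomorphism of $\R^n$ \cite{CF}.
\item If $\nabla^2U$ is bounded above and $\nabla^2V\ge c>0$, then $\nabla^2\Phi$ is bounded \cite{Caf,Kol}.
\end{itemize}
Put $S=T^{-1}$ and $\Sigma=DS$, a positive definite matrix.

\emph{Step 2: Kolesnikov's estimate.} The operator
\[
\mathcal Ag=\tr\big((\nabla^2\Phi)^{-1}\nabla^2g\big)-\nabla V(T)\cdot\nabla g
=f^{-1}\dv\big(f\,(\nabla^2\Phi)^{-1}\nabla g\big)
\]
is symmetric with respect to $f$. Differentiating the identity $U=V(T)-\log\det\nabla^2\Phi$ once and twice gives
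\[
\partial_iU=-\mathcal A\,\partial_i\Phi,\qquad
\Delta U\ge\tr\big(\nabla^2V(T)(\nabla^2\Phi)^2\big)-\mathcal A\,\Delta\Phi .
\]
The omitted terms are $\tr[((\nabla^2\Phi)^{-1}\nabla^2\partial_i\Phi)^2]\ge0$. Let $\zeta\in C_c^\infty(\R^n)$, $0\le\zeta\le1$, be equal to $1$ near the origin, and set $\chi_R=\zeta(T/R)$. Then
\[
\mathcal A\chi_R=R^{-2}\tr\big(\nabla^2\zeta(T/R)\nabla^2\Phi\big)-R^{-1}\nabla\zeta(T/R)\cdot\nabla U\longrightarrow0\quad\text{in }L^1(f).
\]
Integrate the inequality above against $\chi_Rf$. Since $\Delta\Phi$ is bounded and $\int f\Delta U=I[f]$, the limit $R\to\infty$ gives
\begin{equation}\label{eq:kol}
I[f]\ge\int\tr(\nabla^2V\,\Sigma^{-2})\dd\mu=c\int\tr\Sigma^{-2}\dd\mu+\int\tr(K\Sigma^{-2})\dd\mu .
\end{equation}

\emph{Step 3: the two terms.} We have $\int\log\det\Sigma\dd\mu=H[f]-H[f_0]$. By the arithmetic--geometric mean and Jensen inequalities, the first term in \eqref{eq:kol} is at least $nc\,N[f_0]/N[f]$.

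For the second term, differentiate \eqref{eq:V} to get
\[
2\dv(f_0K)=-f_0\nabla W .
\]
Pair this identity with the fields $\zeta(x/R)\,x$ and $\zeta(x/R)\,S$. The terms containing $\nabla\zeta$ tend to zero, because $K$ and $S$ belong to $L^2(\mu)$. We obtain, with Fatou's lemma in the second case,
\[
B=\int\tr K\dd\mu=\frac12\int\nabla W\cdot x\dd\mu,\qquad
\int\tr(K\Sigma)\dd\mu\le\frac12\int\nabla W\cdot S\dd\mu .
\]
Since $K\ge0$ and $\Sigma^{-2}\ge3t^2\,\mathrm{Id}-2t^3\Sigma$, it follows that
\begin{equation}\label{eq:reg}
I[f]\ge nc\,\frac{N[f_0]}{N[f]}+3t^2B-2t^3\Big(B+\frac12\int\nabla W\cdot(S-x)\dd\mu\Big).
\end{equation}
By the convexity of $W$, the last integral is at most $\delta$. This proves \eqref{eq:t} for regular data.

\emph{Step 4: approximation.} Keep $W$ regular. Any $f\in\PP$ is approximated by cutting off $\sqrt f$ at infinity, normalizing, and convolving with a narrow Gaussian. The entropy and $\int Wf$ converge. The Fisher information converges under the cutoff and does not increase under convolution. So \eqref{eq:t} holds for all $f\in\PP$.

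For a general trap, define on $\R^n$
\[
W_\varepsilon(x)=\inf_{y\in\Omega}\Big\{W(y)+\frac{|x-y|^2}{2\varepsilon}\Big\}.
\]
These functions are convex with Lipschitz gradient, and $W_\varepsilon\ge a|x|-b-a^2\varepsilon/2$. As $\varepsilon\downarrow0$ they increase to $W$ in $\Omega$ and to $+\infty$ outside $\overline\Omega$.

Let $f_\varepsilon$ be the corresponding minimizers. Their energies are at most $\J[f_0]$, so a subsequence of $\sqrt{f_\varepsilon}$ converges in $L^2$ and weakly in $H^1$. The limit vanishes outside $\overline\Omega$, and so belongs to $H^1_0(\Omega)$ because $\Omega$ is convex. By lower semicontinuity and Proposition \ref{prop:main}(b), the limit is $\sqrt{f_0}$ and the energies converge to $\J[f_0]$. The entropies converge, and the two other terms are lower semicontinuous. Hence
\begin{equation}\label{eq:lim}
I[f_\varepsilon]\to I[f_0],\qquad H[f_\varepsilon]\to H[f_0],\qquad\int W_\varepsilon f_\varepsilon\to\int Wf_0 .
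\end{equation}
Since $\int W_\varepsilon f\le\int Wf$ for $f\in\PP$, inequality \eqref{eq:t} passes to the limit.
\end{proof}

\section{Thermodynamic and geometric consequences}\label{sec:thermo}

In this section all domains are bounded and convex, and $\PP$ is the set of densities with $\sqrt f\in H^1_0(\Omega)$.

\subsection{Legendre structure with matrix and higher order constraints}

Let $A:\overline\Omega\to\R^M$ be a continuous observable. Let $\Lambda\subset\R^M$ be a closed convex cone such that $\lambda\cdot A$ is convex for every $\lambda\in\Lambda$. We write $m'\preceq m$ if $\lambda\cdot m'\le\lambda\cdot m$ for all $\lambda\in\Lambda$. This setting includes:
\begin{itemize}
\item bounds on finitely many moments $\int|x|^{\alpha_i}f$ with $\alpha_i\ge1$, where $\Lambda$ is the positive orthant;
\item the matrix bound $\int xx^{t}f\preceq m$, where $\Lambda$ is the cone of nonnegative matrices;
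\item a bound on the tensor $\int x^{\otimes k}f$ of even order $k$, where $\Lambda$ is the cone of convex forms of degree $k$.
\end{itemize}
The set of strictly feasible values,
\[
\mathcal O=\big\{m:\ \text{there is }x\in\Omega\text{ with }\lambda\cdot A(x)<\lambda\cdot m\text{ for all }\lambda\in\Lambda\setminus\{0\}\big\},
\]
is convex. For $h\in\R$, $m\in\mathcal O$, $c\ge0$ and $\lambda\in\Lambda$, define
\begin{align*}
I(h,m)&=\inf\Big\{I[f]:\ f\in\PP,\ H[f]\le h,\ \int Af\preceq m\Big\},\\
D(c,\lambda)&=\min_{f\in\PP}\Big\{I[f]+2cH[f]+\lambda\cdot\int Af\Big\}.
\end{align*}
The second problem has a unique minimizer $f_{c,\lambda}$. This is Proposition \ref{prop:main} when $c>0$, and the simplicity of the ground state when $c=0$.

\begin{prop}\label{prop:leg}
{[}Legendre structure{]} For $(h,m)\in\R\times\mathcal O$,
\begin{equation}\label{eq:dual}
I(h,m)=\max_{c\ge0,\ \lambda\in\Lambda}\big\{D(c,\lambda)-2ch-\lambda\cdot m\big\}.
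\end{equation}
If $(c,\lambda)$ attains the maximum, then $f_{c,\lambda}$ is the only density attaining $I(h,m)$. Moreover, $\log I(h,m)$ is convex on $\R\times\mathcal O$.
\end{prop}

Thus there is no duality gap, although the constraint set is not convex. Each constrained minimizer is obtained by tuning the multipliers, and no two distinct minimizers coexist.

\begin{proof}
By compactness and uniqueness, $H[f_{c,\lambda}]$ and $\int Af_{c,\lambda}$ depend continuously on $(c,\lambda)$. Since $D$ is continuous, so does $I[f_{c,\lambda}]$. It follows that the one-sided derivative of $D$ in an admissible direction $(c',\lambda')$ is
\[
2c'H[f_{c,\lambda}]+\lambda'\cdot\int Af_{c,\lambda}.
\]

Choose a density concentrated near a point $x$ as in the definition of $\mathcal O$, with entropy smaller than $h$. Using it as a trial density shows that the expression in \eqref{eq:dual} tends to $-\infty$ with $c+|\lambda|$. So the maximum is attained at some $(c,\lambda)$. The first order conditions there state that $f_{c,\lambda}$ satisfies the constraints and that
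\begin{equation}\label{eq:slack}
2c\,(H[f_{c,\lambda}]-h)+\lambda\cdot\Big(\int Af_{c,\lambda}-m\Big)=0 .
\end{equation}
For any $f$ satisfying the constraints,
\[
I[f]\ge I[f]+2c(H[f]-h)+\lambda\cdot\Big(\int Af-m\Big)\ge D(c,\lambda)-2ch-\lambda\cdot m=I[f_{c,\lambda}],
\]
with equality only for $f=f_{c,\lambda}$. This proves the first two assertions.

Now apply \eqref{eq:log} with $W=\lambda\cdot A$; it extends to $c=0$ by continuity. Together with \eqref{eq:slack}, it gives for every $(h',m')\in\R\times\mathcal O$
\[
\log I(h',m')\ge\log I(h,m)-\frac{2c(h'-h)+\lambda\cdot(m'-m)}{I(h,m)} .
\]
So $\log I$ has a supporting affine function at every point, and is convex.
\end{proof}

\subsection{Large systems and the generalized Fisher information}

The generalized information $\phi_{2,q}[f]=\int f^{2q-3}|\nabla f|^2$ of \cite{Ber} is not additive. For $k$ independent copies of a density on $\R^n$,
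\[
\phi_{2,q}[f^{\otimes k}]=k\,\phi_{2,q}[f]\,\Big(\int f^{2q-1}\Big)^{k-1}.
\]
Put $q=1-\theta/(nk)$. The range $0<\theta<1$ then corresponds to all the subcritical Lane--Emden exponents in dimension $nk$. If $f\in\PP$ and $\phi_{2,q}[f]$ is finite for some $q<1$, then
\[
\lim_{k\to\infty}\frac1k\,\phi_{2,q}[f^{\otimes k}]=I[f]\,N[f]^{\theta}.
\]
For this limiting functional, uniqueness holds in the whole range.

\begin{prop}\label{prop:theta}
{[}Subcritical Stam product{]} If $\Omega$ is bounded and convex and $0<\theta<1$, then $I[f]\,N[f]^\theta$ has exactly one minimizer on $\PP$.
\end{prop}

\begin{proof}
Stam's inequality gives $IN^\theta\ge(2\pi en)^\theta I^{1-\theta}$, so a minimizer $f_0$ exists. Its Euler--Lagrange equation is \eqref{eq:V} with $W=0$ and $c=\theta I[f_0]/n$. Hence $f_0$ is the density of Proposition \ref{prop:main} for this value of $c$. By \eqref{eq:ineq},
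\[
\frac{I[f]}{I[f_0]}\ge\theta\,\frac{N[f_0]}{N[f]}+1-\theta\ge\Big(\frac{N[f_0]}{N[f]}\Big)^{\theta},
\]
and the last inequality is strict unless $N[f]=N[f_0]$. Any other minimizer thus has the same $N$, the same $I$ and the same $c$. By Proposition \ref{prop:main}, it equals $f_0$.
\end{proof}

\subsection{A Brunn--Minkowski inequality}

Fix $c>0$ and let $E(\Omega)$ be the minimum of $I+2cH$ on $\PP$. By \eqref{eq:V}, $E(\Omega)=2c\log\|u_*\|_2^2$, where $u_*$ is the solution with $W=0$. The analogue of the next statement for $c=0$ is the Brascamp--Lieb inequality for the first Dirichlet eigenvalue \cite{BL}.

\begin{prop}
{[}Brunn--Minkowski inequality{]} For bounded open convex sets $\Omega_0,\Omega_1$ and $0\le s\le1$,
\[
E\big((1-s)\Omega_0+s\Omega_1\big)\le(1-s)E(\Omega_0)+sE(\Omega_1).
\]
\end{prop}

\begin{proof}
Let $\Omega_s=(1-s)\Omega_0+s\Omega_1$ and $W_s=\mathrm{dist}(\cdot,\Omega_s)^2/(2\varepsilon)$. The Legendre transform $W_s^*(p)$ is the support function of $\Omega_s$ plus $\varepsilon|p|^2/2$, so it is affine in $s$. Let $E_s$ be the minimum of $\J$ for the trap $(\R^n,W_s)$, attained at $f_0$.

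Take $f$ as in Step 1 of the proof of Proposition \ref{prop:ineq}. Inequality \eqref{eq:reg} with $t=1$, together with $e^{-y}\ge1-y$, gives
\[
I[f]+2cH[f]\ge I[f_0]+2cH[f_0]-\int\nabla W_s\cdot(S-x)\dd\mu .
\]
For $i=0,1$ we have
\[
W_i(S)\ge\nabla W_s\cdot S-W_i^*(\nabla W_s),\qquad
\nabla W_s\cdot x=W_s+W_s^*(\nabla W_s).
\]
Add $\int W_if=\int W_i(S)\dd\mu$ to both sides and take the infimum over $f$. By the approximation in Step 4,
\[
E_i\ge E_s+\int(W_s^*-W_i^*)(\nabla W_s)\dd\mu .
\]
Averaging with weights $1-s$ and $s$ cancels the integrals. Finally, let $\varepsilon\to0$ and use \eqref{eq:lim}.
\end{proof}

\section{Conclusion}

In a convex trap, the Lagrangian combining Fisher information, entropy and a convex observable has a single positive critical point, although the entropy term is concave. This gives uniqueness for the logarithmic Schr\"odinger equation on convex domains of any dimension, and an extension of the Stam and Cram\'er--Rao inequalities. On bounded convex domains it gives an invertible Legendre structure that includes matrix and higher order bounds.

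The results are limited to $\beta=2$ and $q=1$. The generalized information enters only through the limit that leads to Proposition \ref{prop:theta}. In particular, we have not proved uniqueness for the Lane--Emden equation. Step 1 of our proof of Proposition \ref{prop:main} uses the fact that the nonlinearity is linear in $V$, and this fails for powers.

\section{Appendix -- Two lemmas}

The first lemma is due to Brascamp and Lieb \cite[Section 6]{BL}. We recall the argument in order to include domains and singular potentials.

\begin{lem}\label{lem:BL}
Let $\Omega$ be open and convex, $\kappa>0$, and let $U:\Omega\to\R$ be such that $U-\kappa^2|x|^2$ is convex. Then the Dirichlet operator $-4\Delta+U$ has a simple lowest eigenvalue, with a positive eigenfunction $e^{-V/2}$, and $V-\kappa|x|^2/2$ is convex.
\end{lem}

\begin{proof}
The potential is confining and locally Lipschitz, so the existence, simplicity, positivity and local $C^{2,\alpha}$ regularity of the ground state are standard. After a translation we may write $U=\kappa^2|x|^2+U_1$, with $U_1$ convex and bounded below.

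Let $\gamma=e^{-\kappa|x|^2/4}$, and let $\mathcal C$ be the set of functions $\gamma g\in L^2(\R^n)$ with $g$ log-concave. This cone is closed in $L^2$, and it is preserved under multiplication by $1_\Omega e^{-tU_1}$. By Mehler's formula,
\[
e^{-t(-4\Delta+\kappa^2|x|^2)}(\gamma g)(x)=e^{-2n\kappa t}\,\gamma(x)\,\mathbb E\,g\big(e^{-4\kappa t}x+\sigma_tZ\big),
\]
where $Z$ is a standard Gaussian vector and $\sigma_t^2=(1-e^{-8\kappa t})/\kappa$. By Pr\'ekopa's theorem, this semigroup also preserves $\mathcal C$.

Kato's product formula \cite{Kato} states that the Trotter products for two closed forms that are bounded below, not necessarily densely defined, converge strongly to the semigroup of the form sum. Here the form sum is the Dirichlet operator $-4\Delta+U$, because $\Omega$ is convex. Its semigroup therefore preserves $\mathcal C$. Applying it to $1_\Omega\gamma$, normalizing, and letting $t\to\infty$ shows that the ground state belongs to $\mathcal C$.
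\end{proof}

The second lemma is the integrated Bochner inequality.

\begin{lem}\label{lem:Boch}
Let $\Omega$ be open and convex, let $V\in C^{2,\alpha}_{\rm loc}(\Omega)$ satisfy $\nabla^2V\ge c\,\mathrm{Id}$ with $c>0$, and put $\dd\mu=e^{-V}\dd x$. Suppose that $w\in H^1(\mu)$ and $h\in L^2(\mu)$ satisfy $\int\nabla w\cdot\nabla g\dd\mu=\int hg\dd\mu$ for all $g\in H^1(\mu)$. Then $\partial_iw\in H^1(\mu)$ for all $i$, and
\[
\int\big(|\nabla^2w|^2+c|\nabla w|^2\big)\dd\mu\le\int h^2\dd\mu .
\]
\end{lem}

\begin{proof}
Exhaust $\Omega$ by an increasing sequence of smooth convex domains $\Omega_j\Subset\Omega$. Choose $z_j\in C_c^\infty(\Omega_j)$ converging to $z=w+h$ in $L^2(\mu)$. Let $w_j\in C^3(\overline\Omega_j)$ solve $w_j-Lw_j=z_j$ with Neumann condition, where $L=\Delta-\nabla V\cdot\nabla$. Bochner's formula and integration by parts give
\[
\int_{\Omega_j}(Lw_j)^2\dd\mu=\int_{\Omega_j}\big(|\nabla^2w_j|^2+\nabla^2V(\nabla w_j,\nabla w_j)\big)\dd\mu+\int_{\partial\Omega_j}\mathrm{II}(\nabla w_j,\nabla w_j)\,e^{-V}.
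\]
The second fundamental form $\mathrm{II}$ is nonnegative by convexity.

Extend the pairs $(w_j,\nabla w_j)$ by zero. They are bounded in $L^2(\mu)$. Any weak limit has the form $(\tilde w,\nabla\tilde w)$, where $\tilde w\in H^1(\mu)$ satisfies
\[
\int(\tilde wg+\nabla\tilde w\cdot\nabla g)\dd\mu=\int zg\dd\mu\qquad\text{for all }g\in H^1(\mu).
\]
Hence $\tilde w=w$. The convergence is strong, since
\[
\int_{\Omega_j}(w_j^2+|\nabla w_j|^2)\dd\mu=\int z_jw_j\dd\mu\longrightarrow\int zw\dd\mu=\int(w^2+|\nabla w|^2)\dd\mu .
\]
Thus $1_{\Omega_j}Lw_j\to-h$ in $L^2(\mu)$, and the claim follows by lower semicontinuity.
\end{proof}

\end{document}
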